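# Capacity and transient amplification in oscillatory neural networks with local inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many oscillation patterns can be stored in the linearized network of Scarpetta, Li and Hertz when its long-range weights are non-negative. The network has $N$ identical excitatory–inhibitory pairs without self-connections, and its weights may otherwise be chosen freely. The patterns are independent and Gaussian, share one frequency $\omega$, and must be recalled exactly, with a prescribed resonant gain. The capacity of stable networks is $N/2$ for real patterns. For complex (amplitude and phase) patterns it is $(1/2+\theta/2\pi)N$, where $\theta=\tan^{-1}(\alpha/\omega)$ and $1/\alpha$ is the membrane time constant. Complex patterns have a second threshold, at $1/4$ pattern per pair. Above it, every network that stores them amplifies some brief input by at least a constant times $\sqrt N$ in its excitatory output. Below it, if $\omega$ does not exceed an explicit bound, they can be stored stably with amplification at most 6 and with no excitatory-to-excitatory connections.

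## 1 Introduction

Activity in the hippocampus and olfactory cortex is rhythmic, and both its amplitudes and its phases can carry information. Long-range connections in these areas come mainly from excitatory cells, while inhibition acts mostly nearby. A memory built on this plan faces a difficulty. The weights that favour a stored pattern cannot change sign, so they also drive a collective mode in which all cells move together. As patterns are added, this mode threatens to become unstable.

Scarpetta, Li and Hertz [1], building on [2], modelled such an area as a network of $N$ excitatory–inhibitory (E-I) pairs. They showed that spike-timing-dependent learning makes it resonate to $P$ imprinted patterns. Their analysis takes $P$ to be negligible compared with $N$, and their rule produces weights of both signs. To restore the signs they proposed a uniform background weight or the deletion of negative weights.

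Much is known about how many constraints a set of sign-constrained weights can satisfy [3, 4, 5], but such counts do not say whether the resulting network is stable. Stability has been studied for particular choices of weights [6, 7], which leaves open what the best choice can do. We therefore allow all non-negative long-range weights and ask: (1) How many patterns can be made resonant? (2) Does stability reduce this number? (3) How many can be stored without making the network extremely sensitive to other inputs?

We answer these questions for the linearized model without self-connections, with Gaussian patterns recalled exactly at one frequency $\omega$. Section 2 defines the problem. Section 3 shows that the load $P/N$ cannot exceed $1/2$ for real patterns, or $1/2+\theta/2\pi$ for complex ones. Here $\theta=\tan^{-1}(\alpha/\omega)$ is the angle by which the learning kernels are shifted in [1].

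Section 4 finds a second threshold for complex patterns. At every load above $1/4$, transient amplification of order at least $\sqrt N$ is unavoidable. At every load below $1/4$ it can be kept below 6, provided $\omega^2\le2(\alpha^2+\beta\gamma)$, where $\sqrt{\beta\gamma}$ is the frequency of an isolated pair. Section 5 constructs stable networks at every load below the limits of Section 3, for every frequency. The last section compares these results with earlier work.

## 2 The model

### 2.1 Linear response

Let $\mathbf u$ and $\mathbf v$ be the excitatory and inhibitory potentials, measured from a fixed point. The linearized equations of [1] are

$$
\dot{\mathbf u}=-\alpha\mathbf u-\beta\mathbf v+\mathsf J\mathbf u+\mathbf I,\qquad
\dot{\mathbf v}=-\alpha\mathbf v+\gamma\mathbf u+\mathsf W\mathbf u, \tag{1}
$$

with $\alpha,\beta,\gamma>0$. The input is $\mathbf I$ and the output is $\mathbf u$. We call the network *admissible* if $\mathsf J$ and $\mathsf W$ have non-negative entries and zero diagonals. The diagonal condition keeps the local circuit fixed. Without it, each pair could be made resonant by itself, and every input would be amplified.

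Put $b=\beta\gamma$, $q(s)=s^2+b$ and $\mathsf K=b+\beta\mathsf W$, where scalars stand for multiples of the identity. For time dependence $e^{(s-\alpha)t}$, eliminating $\mathbf v$ gives $\mathsf Q(s)\mathbf u=s\mathbf I$, where

$$
\mathsf Q(s)=s^2-s\mathsf J+\mathsf K=q(s)-\mathsf M(s),\qquad \mathsf M(s)=s\mathsf J-\beta\mathsf W. \tag{2}
$$

The *poles* are the $2N$ roots of $\det\mathsf Q$, or equivalently the eigenvalues of

$$
\mathsf A=\begin{pmatrix}0&1\\-\mathsf K&\mathsf J\end{pmatrix}. \tag{3}
$$

A pole or root $s$ is called *stable* if $\operatorname{Re}s<\alpha$. The network is stable if all its poles are.

A drive at frequency $\omega>0$ corresponds to $s=z:=\alpha-i\omega$. For a complex vector or matrix $x$, let $x(s)$ be the unique polynomial of degree at most one with real coefficients and $x(z)=x$. Its coefficient of $s$ is $-\operatorname{Im}x/\omega$. In particular, the complex matrix $\mathsf M=\mathsf M(z)$ determines $\mathsf J$ and $\mathsf W$. The network is admissible exactly when $\mathsf M$ has zero diagonal and all its entries lie in the sector

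$$
S=\{\lambda z-\kappa:\ \lambda,\kappa\ge0\}.
$$

This sector has opening angle $\pi/2+\theta$, where $\theta=\tan^{-1}(\alpha/\omega)$.

### 2.2 Storage, selectivity and amplification

The patterns $\xi^1,\dots,\xi^P$ have independent standard Gaussian entries, either real or circularly symmetric complex, with $\mathbb E|\xi_i^\mu|^2=1$. Fix $0<\Delta<2\alpha\omega$. The network *stores* the patterns if $\mathsf Q(z)\xi^\mu=-i\Delta\xi^\mu$ for all $\mu$, that is, if

$$
\mathsf M\xi^\mu=\Pi\xi^\mu,\qquad \Pi=q(z)+i\Delta. \tag{4}
$$

This is the resonance condition of [1] with zero detuning. A stable network then reproduces each pattern with susceptibility $\chi=iz/\Delta$, so small $\Delta$ means high gain. Since $\operatorname{Im}\Pi=\Delta-2\alpha\omega$, we have $\Pi\ne0$.

Let $V$ be the complex span of the patterns. A vector $x$ is *silent* if $x^T\xi^\mu=0$ for all $\mu$. Equation (4) says that every row of $\mathsf M-\Pi$ is silent.

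A memory should also respond weakly to other inputs. We call a sequence of networks *selective* if the gain at frequency $\omega$ is at most $3|z|/(\alpha\omega)$ on a complex subspace of inputs of dimension $N-P-o(N)$. This bound does not depend on $\Delta$, whereas the gain on $V$ is $|z|/\Delta$.

An input pulse delivered at rest sets $\mathbf u(0)$ and leaves $\mathbf v(0)=0$. Write the subsequent output as $\mathbf u(t)=\mathsf U(t)\mathbf u(0)$. The *transient amplification* is

$$
G=\sup_{t\ge0}\|\mathsf U(t)\|.
$$

Norms are Euclidean or operator norms unless marked otherwise. If $G<\infty$, then for real $s>\alpha$,

$$
s\,\mathsf Q(s)^{-1}=\int_0^\infty e^{-(s-\alpha)t}\,\mathsf U(t)\,dt,
\qquad\text{so}\qquad s\,\|\mathsf Q(s)^{-1}\|\le\frac{G}{s-\alpha}. \tag{5}
$$

Except in Section 3.3, $P=\lfloor pN\rfloor$ for a fixed load $0<p<1$. "With high probability" means with probability tending to one as $N\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

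## 3 Effects of the sign constraint

### 3.1 Random subspaces and cones

The statistical dimension of a closed convex cone $\mathcal C\subset\mathbb R^d$ is $\delta(\mathcal C)=\mathbb E\|\operatorname{proj}_{\mathcal C}h\|^2$, with $h$ standard Gaussian. It equals $d-\mathbb E\operatorname{dist}(h,\mathcal C)^2$ and adds over products. The polar cone satisfies $\delta(\mathcal C^\circ)=d-\delta(\mathcal C)$. A half-line has $\delta=1/2$, and a planar sector of angle $\varphi\le\pi$ has $\delta=1/2+\varphi/\pi$. Hence

$$
\delta(S)=1+\theta/\pi,\qquad \delta(\text{half-plane})=3/2. \tag{6}
$$

**Lemma 1.** *Fix $\varepsilon>0$. Let $\mathcal C$ be a closed convex cone in $\mathbb R^N$ or $\mathbb C^N$ that is not a real subspace. Let $L$ be a uniformly random real or complex subspace, respectively, of real codimension $D$. With high probability, $L\cap\mathcal C=\{0\}$ if $D\ge\delta(\mathcal C)+\varepsilon N$, and $L\cap\mathcal C\ne\{0\}$ if $D\le\delta(\mathcal C)-\varepsilon N$.*

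The real case follows from Theorem I of [8]. We claim no novelty for the complex case. We prove it because a random complex subspace is not uniformly distributed among real subspaces.

*Proof.* Identify $\mathbb C^N$ with $\mathbb R^{2N}$, and let $g,h$ be independent standard Gaussian vectors there. Put

$$
f_{\mathcal C}(h)=\|\operatorname{proj}_{\mathcal C}h\|^2=\max_{x\in\mathcal C}\,(2\operatorname{Re}h^*x-\|x\|^2).
$$

Its gradient is $2\operatorname{proj}_{\mathcal C}h$, which is 2-Lipschitz. Fix $\eta=\varepsilon/6$, suppose $\delta=\delta(\mathcal C)\ge\eta N$, and impose one complex equation: $\mathcal C'=\{x\in\mathcal C:g^*x=0\}$. For $\tau\in\mathbb C$ and $t=\tau/\sqrt\delta$,

$$
f_{\mathcal C'}(h)\le f_{\mathcal C}(h+tg)=f_{\mathcal C}(h)+2\operatorname{Re}(\bar\tau Z)+R(\tau),
\qquad Z=\frac{g^*\operatorname{proj}_{\mathcal C}h}{\sqrt\delta}, \tag{7}
$$

where the equality defines $R$. The Gaussian Poincaré inequality gives $\operatorname{Var}f_{\mathcal C}\le4\delta$. Thus $Z$ tends in law to a standard Gaussian in $\mathbb R^2$.

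By homogeneity, $\mathbb ER=|\tau|^2$. The Poincaré inequality in $g$ gives $\operatorname{Var}(R\mid h)\le8N|t|^4$. Let $f_{\mathcal C}=\sum f_j$ be the Hermite expansion by degree. Homogeneity and Mehler's formula give

$$
\mathbb E(R\mid h)=\sum_j\big[(1+|t|^2)^{1-j/2}-1\big]f_j(h).
$$

The variance of this sum is at most

$$
|t|^4\sum_j j^2\,\mathbb Ef_j^2=|t|^4\,\mathbb E\big(\|\nabla f_{\mathcal C}\|^2+\|\nabla^2f_{\mathcal C}\|_{\rm HS}^2\big)\le16N|t|^4.
$$

Since $|t|^4=O(N^{-2})$, we have $R(\tau)\to|\tau|^2$ in probability, uniformly over these cones.

Now $\max_\tau(-2\operatorname{Re}\bar\tau Z-|\tau|^2)=|Z|^2$, whose limiting law has mean 2. Apply (7) on a sufficiently large and fine finite grid of values of $\tau$ containing 0. For a large constant $\Lambda$ and all large $N$, the variable

$$
Y=\mathbb E_h\min\{\Lambda,\ f_{\mathcal C}(h)-f_{\mathcal C'}(h)\}
$$

then satisfies $0\le Y\le\Lambda$, $\ Y\le\delta(\mathcal C)-\delta(\mathcal C')$ and $\mathbb E_gY\ge2-\eta$.

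Suppose $D\ge\delta(\mathcal C)+\varepsilon N$. Impose the first $k=D/2-\lceil2\eta N\rceil$ equations of $L$ one at a time. If the resulting cone still has statistical dimension at least $\eta N$, so did all its predecessors. The law of large numbers for bounded martingale differences then gives, outside an event of vanishing probability,

$$
\delta(\mathcal C)\ge(2-\eta)k-o(N)\ge\delta(\mathcal C)+\eta N-o(N),
$$

which is impossible. So the resulting cone has statistical dimension below $\eta N$. By the real case, the real parts of the remaining equations reduce it to $\{0\}$.

If $D\le\delta(\mathcal C)-\varepsilon N$, what we have just proved gives $L^\perp\cap\mathcal C^\circ=\{0\}$. Suppose also $L\cap\mathcal C=\{0\}$. Then $\mathcal C^\circ+L^\perp$ is convex and dense, hence the whole space. For $y\in\mathcal C^\circ$ write $-y=y'+l$ accordingly. Then $y+y'\in\mathcal C^\circ\cap L^\perp$, so $-y=y'\in\mathcal C^\circ$. This makes $\mathcal C^\circ$ and $\mathcal C$ subspaces, a contradiction. ∎

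Our constructions need vectors whose entries stay away from the boundary of a cone.

**Lemma 2.** *Let $T$ be a half-line in $\mathbb R$, or a sector of angle in $(0,\pi]$ in $\mathbb C$. Let $L$ be as in Lemma 1, with $D\le(\delta(T)-\varepsilon)N$. There is a compact set $B$ in the interior of $T$, independent of $N$, such that $L$ meets $B^N$ with high probability.*

*Proof.* Choose $B$ convex and so large that $\mathbb E\operatorname{dist}(h_1,B)^2\le\mathbb E\operatorname{dist}(h_1,T)^2+\varepsilon/2$. The cone generated by $B^N$ is closed and convex, and it is not a subspace. Its statistical dimension is at least $(\delta(T)-\varepsilon/2)N$. Apply Lemma 1 and rescale. ∎

We use two more standard facts. The first is Kashin's theorem [9]: with high probability, all vectors in a uniformly random subspace of $\mathbb R^d$ of codimension at least $\varepsilon d$ satisfy $\|x\|\le C(\varepsilon)\|x\|_1/\sqrt d$. For complex patterns, the equations $\operatorname{Re}x^T\xi^\mu=0$ define such a subspace of $\mathbb R^{2N}$. Therefore

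$$
\|x\|\le C\|x\|_1/\sqrt N\qquad\text{for every silent }x. \tag{8}
$$

The second follows from concentration on the sphere and a union bound. If the law of an $N\times N$ matrix $\mathsf X$ is invariant under real orthogonal conjugation, then with high probability

$$
\max_{i,j}\big|(\mathsf X-N^{-1}\operatorname{tr}\mathsf X)_{ij}\big|\le C\|\mathsf X\|\sqrt{\log N/N}. \tag{9}
$$

### 3.2 The upper limit on the load

Define

$$
p_c=\frac12\quad\text{for real patterns},\qquad p_c=\frac12+\frac{\theta}{2\pi}\quad\text{for complex patterns}. \tag{10}
$$

In an admissible network that stores the patterns, the first row of $\mathsf M-\Pi$ is a nonzero silent vector in $\mathbb C\times S^{N-1}$. By (6), this cone has statistical dimension $(1+\theta/\pi)N+O(1)$. For complex patterns, the silent vectors form a uniformly random complex subspace of real codimension $2P$.

For real patterns, minus the imaginary part of the same row is a nonzero vector in $\mathbb R\times\mathbb R_+^{N-1}$ orthogonal to all $P$ patterns. This cone has statistical dimension $N/2+O(1)$. In both cases Lemma 1 gives the following.

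**Theorem 1.** *For Gaussian patterns at load $p>p_c$, with high probability no admissible network stores the patterns, whether stable or not.*

### 3.3 Two cases with at most logarithmic capacity

Stability can hold a network far below this limit. Two natural cases are the "$\mathsf J$ only" networks of [1], and networks in which the uniform vector is an eigenvector of both weight matrices, as in its analysis of background weights.

**Proposition.** *There is a constant $C$ such that, if $P\ge C\log N$, with high probability no stable admissible network with $\mathsf W=0$ stores the patterns. For real patterns the same holds for networks in which $\mathsf J$ and $\mathsf W$ each have constant row sums.*

*Proof.* Let $\rho$ be the Perron eigenvalue of $\mathsf J$. In either case $\mathsf J$ has a Perron vector that is also an eigenvector of $\mathsf K$. Two poles therefore solve $s^2-\rho s+\text{const}=0$, and stability forces $\rho<2\alpha$. Hence some row $i$ of $\mathsf J$ has sum below $2\alpha$.

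Equation (4) gives $\mathsf J\xi^\mu=\lambda\xi^\mu$, with $\lambda=\Pi/z$ in the first case and $\lambda=2\alpha-\Delta/\omega$ in the second. Writing $X_j=(\xi_j^1,\dots,\xi_j^P)$, we obtain

$$
|\lambda|\,\|X_i\|\le2\alpha\max_{j\ne i}\frac{|X_i^*X_j|}{\|X_i\|}.
$$

Each quotient is the modulus of a standard Gaussian. With high probability all of them, over all $i\ne j$, are below $3\sqrt{\log N}$, while $\|X_i\|^2\ge P/2$ for all $i$. This is a contradiction when $C$ is large. ∎

## 4 Transient amplification

In this section the patterns are complex.

### 4.1 Loads above 1/4

Above load $1/4$, the pattern space contains an oscillation that at some instant is positive on every unit. This ties the total $\mathsf W$ input of each pair to its total $\mathsf J$ input. Inhibition acts through one more integration than excitation, so it then arrives too late to prevent a large transient.

**Theorem 2.** *For complex Gaussian patterns at load $p>1/4$, with high probability every admissible network that stores the patterns has $G\ge c\sqrt N$.*

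*Proof.* The space $V$ has real codimension $2(N-P)$, and $2(1-p)<3/2$. By (6) and Lemma 2, it contains a vector $\eta$ with $\operatorname{Re}\eta_j\ge c$ and $|\eta_j|\le C$ for all $j$. Assume this and (8). The rest of the argument is deterministic, so it applies to all networks at once.

Let $x$ be row $i$ of $\mathsf M-\Pi$, and let $R_i=\sum_jJ_{ij}$. The real part of $x^T\eta=0$ reads

$$
\sum_{j\ne i}K_{ij}\operatorname{Re}\eta_j=\sum_{j\ne i}J_{ij}\operatorname{Re}(z\eta_j)-\operatorname{Re}(\Pi\eta_i).
$$

Because the weights are non-negative, $\sum_{j\ne i}K_{ij}\le C(R_i+1)$, and so $\|x\|_1\le C(R_i+1)$. By (8),

$$
|\Pi|\le\|x\|\le C(R_i+1)/\sqrt N.
$$

Row $i$ of $\mathsf K$ has norm $\|K_i\|\le C\|x\|$. Thus, for large $N$ and all $i$,

$$
R_i\ge c\sqrt N,\qquad \|K_i\|\le CR_i/\sqrt N. \tag{11}
$$

The Perron eigenvalue of $\mathsf J$ satisfies $\rho\ge\min_iR_i\ge c\sqrt N$. Let $\psi\ge0$ be a corresponding left eigenvector of unit length, and let $\mathbf 1$ be the all-ones vector. Then $\psi^T\mathsf Q(\rho)=\psi^T\mathsf K$, and (11) gives

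$$
\|\psi^T\mathsf Q(\rho)\|\le\frac C{\sqrt N}\sum_i\psi_iR_i=\frac{C}{\sqrt N}\,\psi^T\mathsf J\mathbf 1=\frac{C\rho}{\sqrt N}\,\psi^T\mathbf 1\le C\rho.
$$

If $G$ is finite, it follows that $\rho\|\mathsf Q(\rho)^{-1}\|\ge1/C$. By (5), $G\ge(\rho-\alpha)/C\ge c\sqrt N$. ∎

### 4.2 Loads below 1/4

When $\mathsf J=0$, a large positive eigenvalue of $\mathsf K$ produces a fast oscillation and no growth. A background weight in $\mathsf W$ can therefore be made harmless.

**Theorem 3.** *Let $p<1/4$ and $2p\omega^2<\alpha^2+\beta\gamma$. For complex Gaussian patterns, with high probability there is an admissible, stable and selective network that stores them, with $\mathsf J=0$ and $G\le6$.*

*Proof.* With $\mathsf J=0$, storage means $\mathsf K\xi^\mu=\kappa_1\xi^\mu$, where

$$
\kappa_1=\omega^2-\alpha^2+i(2\alpha\omega-\Delta).
$$

Let $\mathsf E$ project orthogonally onto the complement of $V+\bar V$. Let $\mathsf B$ be the real matrix that acts as $\kappa_1$ on $V$, as $\bar\kappa_1$ on $\bar V$, and as zero on that complement. The matrix with columns $\xi^\mu/\sqrt N$ and $\bar\xi^\mu/\sqrt N$ has the singular values of a normalized real $N\times2P$ Gaussian matrix. Its extreme singular values tend to $1\pm\sqrt{2p}$ [10], so $\|\mathsf B\|\le C$.

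Choose the real number $\kappa_0$ so that $\operatorname{tr}(\mathsf B+\kappa_0\mathsf E)=bN$. Then

$$
\kappa_0+\alpha^2\ \longrightarrow\ \frac{\alpha^2+b-2p\omega^2}{1-2p}>0. \tag{12}
$$

Since $2p<1/2$, the real case of Lemma 2 gives a real vector $r=\mathsf Er$ with $c\le r_j\le C$. Put

$$
\mathsf K=\mathsf B+\kappa_0\mathsf E+\ell\,rr^T+\mathsf D\mathsf E,\qquad \ell=N^{-1/5},
$$

where the real diagonal matrix $\mathsf D$ is chosen to make $K_{ii}=b$. Apply (9) to $\mathsf B+\kappa_0\mathsf E$ and to $\mathsf E$. It gives $\|\mathsf D\|=O(\ell)$, and $K_{ij}=\ell r_ir_j+o(\ell)>0$ for $i\ne j$. The network is admissible and stores the patterns.

With respect to $V+\bar V$ and its complement, $\mathsf K$ is block triangular. Its off-diagonal block has norm $O(\ell)$. Its second diagonal block is $\kappa_0+\ell rr^T+\mathsf{EDE}$, which is symmetric and, by (12), has eigenvalues above $-\alpha^2$.

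Since $\operatorname{Im}\kappa_1$ is a nonzero constant, the resolvents of this second block at $\kappa_1$ and $\bar\kappa_1$ are bounded. A similarity within $O(\ell)$ of the identity therefore removes the off-diagonal block. So $\mathsf K$ has an eigenbasis with condition number at most

$$
\frac{1+\sqrt{2p}}{1-\sqrt{2p}}+o(1)<6.
$$

Each eigenvalue $\kappa$ gives poles with $s^2=-\kappa$, so that $(\operatorname{Re}s)^2=(|\kappa|-\operatorname{Re}\kappa)/2$. This is below $\alpha^2$ for real $\kappa>-\alpha^2$. It is also below $\alpha^2$ for $\kappa_1$ and $\bar\kappa_1$, because $|\kappa_1|<\alpha^2+\omega^2$. The network is therefore stable. In the eigenbasis, $\mathsf U(t)$ is diagonal with entries $e^{-\alpha t}\cosh st$, of modulus at most one. Hence $G\le6$.

Finally, the $N-P$ eigenvalues other than $\kappa_1$ satisfy $|\operatorname{Im}(z^2+\kappa)|\ge2\alpha\omega$. On the span of their eigenvectors the gain is at most $6|z|/(2\alpha\omega)$. ∎

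When $\omega^2\le2(\alpha^2+\beta\gamma)$, Theorems 2 and 3 show that $1/4$ is exactly the capacity at bounded amplification. It remains $1/4$ if $G$ is allowed to grow at any rate that is $o(\sqrt N)$.

## 5 Stable storage up to the limit

By (11), a network storing complex patterns above load $1/4$ has recurrent excitation of order at least $\sqrt N$, against a leak of order one. It can nevertheless be stabilized by local inhibition.

**Theorem 4.** *Let $\alpha,\beta,\gamma,\omega>0$ and $0<\Delta<2\alpha\omega$. For real or complex Gaussian patterns at load $p<p_c$, with high probability there is an admissible, stable and selective network that stores them.*

We first store the patterns in a core of $n=N-\lfloor N^{19/20}\rfloor$ pairs, which has few unstable poles. The remaining pairs then remove those poles.

### 5.1 The core network

In this subsection and the next, the patterns are restricted to the core. Lemma 2 gives a silent vector $m$ whose entries lie in a fixed compact subset of the interior of $S$. For complex patterns, take $T=S$. For real patterns, take a positive real silent vector $r$ and put $m=(z-1)r$.

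The coupling matrix has three parts, $\mathsf M=\mathsf M_0+\mathsf M_1+\mathsf M_2$.

The first part is a complex form of the projection rule [11]. Let $\mathsf E$ now be the orthogonal projector onto $V^\perp$, and put

$$
\mathsf M_0=\Pi+2i\omega a\,\mathsf E,\qquad a=\frac{\alpha-\Delta/(2\omega)}{1-P/n}>0.
$$

This matrix satisfies (4), and $\operatorname{tr}\mathsf M_0=n\operatorname{Re}\Pi$.

The second part cancels the trace. Let $k=\lfloor N^{4/5}\rfloor$. Choose orthonormal silent vectors $x_1,\dots,x_k$ with $x_l^Tx_{l'}=0$ for all $l,l'$, including $l=l'$. They can be chosen in succession: the linear conditions leave at least two complex dimensions, and there the form $x^Tx$ has a nontrivial zero. Set

$$
\mathsf M_1=-\frac{n\operatorname{Re}\Pi}{k}\sum_{l=1}^k(x_l+\bar x_l)\,x_l^T.
$$

We make this choice after rotating the patterns by an independent uniform orthogonal matrix, and then rotate back. The law of $\mathsf M_0+\mathsf M_1$ is then invariant under orthogonal conjugation. Its trace is zero and its norm is $O(N^{1/5})$. By (9), all its entries are $o(\ell)$, where again $\ell=N^{-1/5}$.

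The third part restores the signs:

$$
\mathsf M_2=\ell\,\mathbf 1m^T+\mathsf D\mathsf E.
$$

The complex diagonal matrix $\mathsf D$ is chosen to make $M_{ii}=0$. By (9), uniformly in the indices,

$$
E_{ii}=1-p+o(1),\qquad E_{ij}=o(1)\quad(i\ne j). \tag{13}
$$

Hence $\|\mathsf D\|=O(\ell)$, and $M_{ij}=\ell m_j+o(\ell)\in S$ for $i\ne j$. The rows of $\mathsf M_1$ and $\mathsf M_2$ are silent. The core is therefore admissible and stores the patterns.

### 5.2 Counting the unstable poles

We show that the poles $s_j$ of the core, counted with multiplicity, satisfy

$$
\sum_{\operatorname{Re}s_j\ge\alpha}|s_j|=O(N^{9/10}). \tag{14}
$$

Write the matrix (3) as $\mathsf A_0+\mathsf A_1+\mathsf A_2$. Here $\mathsf A_0$ belongs to the network $\mathsf M_0$, and the other two terms are the changes due to $\mathsf M_1$ and $\mathsf M_2$.

*The projection rule is uniformly stable.* With $\mathsf H=\Delta/(2\omega)+a\mathsf E$, its matrix polynomial is

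$$
\mathsf Q_0(s)=(s-z)(s-\bar z)+(s-\bar z)\mathsf H+(s-z)\bar{\mathsf H}.
$$

Indeed, the right side is real and monic, and has the required value $-2i\omega\mathsf H$ at $z$. For a unit vector $v$,

$$
v^*\mathsf Q_0(s)v=(s-z)(s-\bar z)+X(s-\bar z)+Y(s-z),\qquad c\le X,Y\le C.
$$

This quadratic does not vanish at $z$ or $\bar z$. At any other point with $\operatorname{Re}s\ge\alpha$, its quotient by $(s-z)(s-\bar z)$ has real part at least one. By compactness, both its roots satisfy $\operatorname{Re}s\le\alpha-2g$ for a constant $g>0$.

Thus $\|\mathsf Q_0(s)^{-1}\|\le g^{-2}$ when $\operatorname{Re}s\ge\alpha-g$. Since $\|\mathsf A_0\|\le C$, the resolvent of $\mathsf A_0$ is also bounded there. Cauchy's formula gives $\|e^{t(\mathsf A_0-\alpha)}\|\le Ce^{-gt}$.

The Hilbert norm defined by $\|x\|_0^2=\int_0^\infty\|e^{t(\mathsf A_0-\alpha)}x\|^2dt$ is therefore equivalent to the Euclidean norm, with constants independent of $N$. In its inner product,

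$$
\operatorname{Re}\langle x,\mathsf A_0x\rangle_0=\alpha\|x\|_0^2-\tfrac12\|x\|^2\le(\alpha-c)\|x\|_0^2. \tag{15}
$$

*The corrections are small after a change of basis.* In trace norm, $\|\mathsf A_1\|_{\rm tr}=O(N)$ and $\|\mathsf A_2\|_{\rm tr}=O(\ell N)$. Let $\mathsf F$ project orthogonally onto the span of the vectors $(0,\operatorname{Re}x_l)$. Then $\mathsf F\mathsf A_1=\mathsf A_1$. Also $\mathsf A_1\mathsf F=0$, because every $\operatorname{Im}x_l$ is orthogonal to every $\operatorname{Re}x_{l'}$.

Put $\mathsf Y=1+(\tau-1)\mathsf F$, with $\tau=N^{1/10}$. Then:

- $\mathsf Y^{-1}\mathsf A_0\mathsf Y-\mathsf A_0$ has rank at most $2k$ and norm $O(\tau)$;
- $\mathsf Y^{-1}\mathsf A_1\mathsf Y=\mathsf A_1/\tau$;
- $\mathsf Y^{-1}\mathsf A_2\mathsf Y$ has trace norm $O(\tau\ell N)$.

So $\mathsf A$ is similar to $\mathsf A_0+\mathsf R$, with $\|\mathsf R\|_{\rm tr}=O(N^{9/10})$.

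Take a Schur basis $e_j$ of $\mathsf A_0+\mathsf R$ that is orthonormal for $\langle\cdot,\cdot\rangle_0$. Then $s_j=\langle e_j,\mathsf A_0e_j\rangle_0+r_j$, where $\sum|r_j|\le C\|\mathsf R\|_{\rm tr}$. If $s_j$ is unstable, (15) gives $|r_j|\ge c$, and hence $|s_j|\le C|r_j|$. Summing proves (14).

### 5.3 Removing one unstable mode

The next statement is deterministic.

**Lemma 3.** *Suppose an admissible network stores a set of patterns, and some silent vector has all its entries in the interior of $S$. Let $s_1$ be an unstable pole, and let $d(s)$ be its monic minimal polynomial over $\mathbb R$. One can add at most $C|s_1|$ pairs, without changing the weights between the old pairs, so that:*

1. *the new network is admissible and stores the patterns extended by zeros;*
2. *its characteristic polynomial is $(\det\mathsf Q)/d$ times a polynomial with stable roots.*

*The constant $C$ depends only on $\alpha$ and $b$.*

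*Proof.* We add a pair that detects the mode, and then a chain that feeds its signal back.

*The detector.* Choose $\phi\ne0$ with $\mathsf Q(s_1)\phi=0$, real if $s_1$ is real. The real quadratic

$$
h(s)=(s-\alpha)^2+(\Delta/\omega)(s-\alpha)+\omega^2
$$

has stable roots, and $h(z)=-i\Delta$. By (4), every row of $\mathsf Q(s)-h(s)$ has the form $x(s)^T$ with $x$ silent. Since $(\mathsf Q(s_1)-h(s_1))\phi=-h(s_1)\phi\ne0$, some silent $x$ has $x(s_1)^T\phi\ne0$. By the hypothesis, every silent vector is a difference of two silent vectors with entries in $S$. We may therefore take $x$ to have entries in $S$.

Add a pair, numbered 0, with incoming weights given by $x$, so that $q(s)u_0=x(s)^T\mathbf u$. The enlarged matrix polynomial $\hat{\mathsf Q}$ has determinant $q\det\mathsf Q$. As $q(s_1)\ne0$, the vector $\phi$ extends to a kernel vector $\hat\phi$ of $\hat{\mathsf Q}(s_1)$ with $\hat\phi_0\neq0$. Scale it so that $\hat\phi_0=1$.

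The vector $y(s)=\hat{\mathsf Q}(s)\hat\phi/(s-s_1)$ is a polynomial of degree one. If $s_1$ is not real, replace $y$ by $(y-\bar y)/(s_1-\bar s_1)$, where the bar conjugates coefficients. In either case $y$ has real coefficients and

$$
\big(\hat{\mathsf Q}(s)^{-1}y(s)\big)_0=1/d(s). \tag{16}
$$

*The chain.* In (2), a $\mathsf J$ synapse contributes a positive multiple of $s$ times the presynaptic activity. A $\mathsf W$ synapse contributes a negative multiple of that activity. The following equations thus describe $2L+1$ further pairs with non-negative weights:

$$
q\,w=s\,u_0,\qquad q\,w_1^-=-u_0,\qquad q\,w_1^+=s\,w-b\,w_1^-,\qquad q\,w_{j+1}^\pm=-w_j^\mp\quad(1\le j<L).
$$

Since $s\,w-b\,w_1^-=u_0$, their solution is $w_j^\pm=\pm u_0/q^j$.

Both signs are now available. Non-negative synapses from the chain can therefore supply any drive $\sum_{j=1}^L(\lambda_js+\kappa_j)q^{-j}u_0$, with real $\lambda_j$ and $\kappa_j$, to each old pair and to pair 0. These sums include every real rational function with denominator $q^L$ that vanishes at infinity.

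Let $f$ be a real monic polynomial of degree $2L+\deg d$ whose roots have the same first three power sums as those of $dq^L$. By Newton's identities, $\deg(dq^L-f)\le2L-2$. So $\Gamma=d-f/q^L$ is $O(s^{-2})$, and the chain can supply the vector of drives $\Gamma(s)y(s)u_0$.

The chain is feedforward, so its own block has determinant $q^{2L+1}$. Taking the Schur complement and using (16) in the rank-one determinant formula gives

$$
\det\mathsf Q_{\rm new}=q^{2L+2}\Big(1-\frac\Gamma d\Big)\det\mathsf Q=q^{L+2}f\,\frac{\det\mathsf Q}{d}. \tag{17}
$$

The only input from the old pairs to the new ones is through the silent vector $x$. The patterns, extended by zeros, are therefore still stored.

*The new poles.* The roots of $q$ are imaginary, hence stable. It remains to choose $f$. Put $\nu=2L+\deg d-3$ of its roots at $\alpha/2$, and write the other three as $Rt_1,Rt_2,Rt_3$, with $R=\nu\alpha/2$. If $\sigma_j$ is the $j$th power sum of the roots of $d$, the matching conditions are

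$$
\sum t_i=-1+\frac{\sigma_1}{R},\qquad
\sum t_i^2=\frac{\sigma_2-2Lb-\nu\alpha^2/4}{R^2},\qquad
\sum t_i^3=\frac{\sigma_3-\nu\alpha^3/8}{R^3}.
$$

They determine a real monic cubic with roots $t_i$.

Take $L=\lceil C_0|s_1|\rceil$. Since $|\sigma_j|\le2|s_1|^j$ and $|s_1|\ge\alpha$, the right sides tend to $(-1,0,0)$ as $C_0\to\infty$, uniformly in $s_1$. The cubic therefore tends to

$$
t^3+t^2+\tfrac12t+\tfrac16.
$$

By the Routh–Hurwitz test ($1\cdot\frac12>\frac16$), the roots of this limit have negative real parts. For large $C_0$, all roots of $f$ are stable. ∎

### 5.4 Completing the network

Apply Lemma 3 successively to the unstable poles of the core. Its hypothesis persists, because the patterns vanish on the new pairs and $m$ can be extended there by any interior point of $S$. By (17), each step leaves the other poles in place. By (14), the process uses $O(N^{9/10})$ pairs, fewer than the $N-n$ available. Leave any remaining pairs unconnected.

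We now have a stable admissible network $\mathsf M$ on $N$ pairs. It stores $(\xi^\mu_{\rm core},0)$, whereas we need $(\xi^\mu_{\rm core},\xi^\mu_{\rm rest})$. To bridge the difference, we find an admissible matrix $\mathsf M'$, supported on the core columns, such that

$$
\mathsf M'(\xi^\mu_{\rm core},0)=-(\mathsf M-\Pi)(0,\xi^\mu_{\rm rest})\qquad\text{for all }\mu. \tag{18}
$$

The core patterns are linearly independent, so row $i$ of (18) has a complex solution $x$. If $i$ is outside the core, adding a large multiple of $m$ puts all entries of $x$ in $S$. If $i$ is in the core, first subtract multiples of the silent row $E_i$ from both $x$ and $m$, so that their $i$th entries vanish. By (13), the other entries of $m$ stay in the interior of $S$, and the same addition works.

For every $t>0$, the network $\mathsf M+t\mathsf M'$ is admissible and stores $(\xi^\mu_{\rm core},t\xi^\mu_{\rm rest})$. Choose $t$ so small that it is stable and $\|t\mathsf M'\|\le1/N$. Conjugate it by the diagonal matrix equal to 1 on the core and $1/t$ elsewhere. This preserves the signs, the diagonal and the poles, and the resulting network stores the original patterns.

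It remains to check selectivity. Let $\mathsf E_N$ project onto the orthogonal complement of the full patterns. It differs from $\mathsf E\oplus1$ by a matrix of rank at most $2(N-n)$. The terms $\mathsf M_1$ and $\ell\mathbf 1m^T$, and all rows and columns outside the core, also have total rank $o(N)$. Hence

$$
\mathsf Q(z)=-i(\Delta+2\omega a\mathsf E_N)+\mathsf X_1+\mathsf X_2,\qquad \|\mathsf X_1\|=o(1),\quad\operatorname{rank}\mathsf X_2=o(N).
$$

Dropping $\mathsf X_2$ changes the inverse by a matrix of rank $o(N)$. On a subspace of codimension $o(N)$ in the range of $\mathsf E_N$, the gain is therefore at most $|z|/(\Delta+2\omega a)+o(1)$. Since $\Delta+2\omega a\ge2\alpha\omega$, the network is selective. This proves Theorem 4. ∎

## 6 Summary and Discussion

### 6.1 Summary

We have found how far the resonant memory of [1] can be extended under its own sign constraints. For the linearized model without self-connections, and Gaussian patterns stored exactly at one frequency, the limiting loads are as follows.

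| Patterns | Requirement | Capacity $P/N$ |
|---|---|---|
| real | stable | $1/2$ |
| complex | stable | $1/2+\theta/2\pi$ |
| complex, with $\omega^2\le2(\alpha^2+\beta\gamma)$ | stable, with bounded $G$ | $1/4$ |

At $\omega=\alpha$, for example, the middle entry is $5/8$.

These results go beyond [1] in three respects. (1) The number of patterns is proportional to $N$, with sharp constants. (2) Non-negativity, resonance and stability hold together, exactly, in a finite network. (3) The impossibility results cover all admissible weights, and hence every learning rule that produces them.

### 6.2 Discussion

Optimizing over all weights is Gardner's approach [3], extended to sign constraints in [4]. The upper limit $1/2$ for real patterns is essentially Wendel's theorem [12], and the same value occurs for analog perceptrons with excitatory weights [5]. What is new for real patterns is that a stable recurrent network with local inhibition attains it. Phase patterns have been stored in phasor networks [13, 14], whose complex couplings are not confined to a sector. We know of no earlier derivation of the complex capacity (10) or of the threshold at $1/4$.

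The closest work on stability is that of Cohen and Lengyel [7]. For static memories with signed weights of minimal norm, they find by replica and random matrix methods that stability is lost at a lower load than existence. Festa, Hennequin and Lengyel [6] obtained stable memories in E-I networks by numerical optimization. In the present model, optimizing over all weights closes the gap between existence and stability. A gap appears instead between stability and bounded amplification. Transient amplification is familiar in networks whose strong excitation is held in check by inhibition [15, 16]. Theorem 2 shows that the memory load alone can force it.

Several ingredients of the constructions have precedents. Positive background weights appear in [1] and, with compensating inhibition, in [17]. Moving selected poles while fixing the others is the idea of modal control [18], and stabilization by a stable controller goes back to [19]. Lemma 3 builds such a controller from the model's own pairs with non-negative weights, keeps it silent during recall, and bounds its size. The size bound is why stability costs no capacity.

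The two kinds of synapse play different roles. It was argued in [1] that coding by amplitude and phase calls for learning both. For storage at one frequency, excitatory-to-excitatory synapses alone support only $O(\log N)$ patterns. In the frequency range of the table, excitatory-to-inhibitory synapses alone reach the full capacity at bounded amplification. Both kinds are needed above load $1/4$, where large transients are unavoidable.

Our weights are designed rather than learned by a local rule. Those of Theorem 4 are finely tuned, and we have bounded neither their size nor the stability margin. The quantity $G$ measures the excitatory output and does not bound inhibitory activity. We do not know whether the order $\sqrt N$ in Theorem 2 is attained, or what the capacity at bounded amplification is for real patterns or at higher frequencies. Non-Gaussian patterns and large-amplitude nonlinear recall also remain to be treated.
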